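\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dep}{\mathrm{dep}}

\title{Private Federated Learning on Hadamard Manifolds:\\ Optimal Rates for Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, $N$ agents who distrust the server can still divide the error caused by differential privacy (DP) by $\sqrt N$. We determine what replaces this law in negative curvature. Each agent holds $n$ geodesically convex $L$-Lipschitz losses on a ball of radius $R$, and the whole transcript must be $(\epsilon,\delta)$-DP. On every non-flat symmetric Hadamard manifold, including positive definite matrices and hyperbolic space, the minimax excess risk is
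\[
LR\,\min\Big\{1,\ \frac{1}{n\epsilon}\min\big\{1,\sqrt{\zeta/N}\big\}\Big\},
\]
up to a factor $\log^5(n/\delta)$ and constants that depend only on the manifold. Here $\zeta\asymp1+R$ is the usual curvature constant. Thus the first $\zeta$ agents do essentially no better than one, but curvature can cost no more than this lost speed-up. The upper bound comes from a multilevel proximal method for local training, based on Helly's theorem. The lower bound holds for arbitrary interactive protocols.
\end{abstract}

\section{Introduction}

We study how accurately $N$ agents can solve
\begin{equation}\label{prob}
\min_{x\in\W} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\frac1n\sum_{j=1}^n f_{i,j}(x),
\end{equation}
when everything they send to the server must be differentially private. The domain $\W$ is a compact convex subset of a Hadamard manifold $\M$ of dimension $d$, and $f_{i,j}$ is the geodesically convex loss of the $j$-th record of agent $i$. The datasets of different agents may be unrelated. Means and medians of covariance matrices or of hyperbolic embeddings are typical instances.

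Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24} introduced private federated learning (FL) on manifolds. In their framework, PriRFed, the sampled agents run any private local training procedure and the server aggregates the results. Their convex guarantee deteriorates with a curvature constant $\zeta$, which grows linearly with the diameter of the domain. It comes with no lower bound, and they name better local training as a direction for future work. This leaves two basic questions: what does curvature cost when the server is not trusted, and what is gained by adding agents? We answer both by finding the minimax rate.

\subsection{Related work}

We use record-level privacy against a server that sees every message, as in~\cite{HHJM24,LR23}.

\paragraph{In Euclidean space.} Lowy and Razaviyayn~\cite{LR23} obtained the excess empirical risk $\tilde O(LR\sqrt d/(n\epsilon\sqrt N))$, with a matching lower bound for a broad class of protocols. Gao et al.~\cite{GLZW24} treated the population risk for heterogeneous agents, and Auddy et al.~\cite{APP26} proved lower bounds for federated estimation under Gaussian DP. In the Euclidean rates, distrust of the server costs a factor $\sqrt N$. Discrete problems can behave differently. With one record per agent, the cost of identifying a frequent item grows with the size of the universe, even when $\delta>0$~\cite{BS15,BNS18}. Our lower bound carries this phenomenon over to convex losses and to agents with many records.

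\paragraph{On manifolds.} Reimherr et al.~\cite{RBS21} privatized the Fr\'echet mean. For one dataset, Han et al.~\cite[Theorem~2]{HMJG22} proved the bound $O(LR\sqrt{d\zeta\log(1/\delta)}/(n\epsilon))$ using tangent Gaussian noise. Their method, DP-RSGD, is one of the local procedures of PriRFed. Non-private Riemannian FL is developed in~\cite{LM22,HHJM24b}. More recently, Pautrel et al.~\cite{PBG26} gave sharper privacy accounting and convergence with several local steps on compact submanifolds, and Chang et al.~\cite{CJH26} proved a central limit theorem for locally private Riemannian optimization. Curvature is known to increase the number of gradient queries needed in convex optimization~\cite{CB23,Cri26}, but those bounds do not restrict agents who know their own losses. We know of no earlier determination of the joint dependence of the private risk on curvature and on $N$.

\subsection{Our work and main contributions}

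The contributions are the following.
\begin{itemize}
\item We give a local training procedure with which PriRFed has excess risk $O(LR\log^5(n/\delta)/(n\epsilon))$ for every $N$, every $R$ and arbitrary heterogeneous data (Theorem~\ref{th:upper}). The factor $\zeta$ is absent, even from the logarithm. The result covers all homogeneous Hadamard manifolds, and the constant is polynomial in the dimension for positive definite matrices and hyperbolic space.
\item We prove a lower bound for all interactive protocols on every Hadamard manifold (Theorem~\ref{th:lower}). It needs only smooth losses and identically distributed agents.
\item Together with the standard analysis of DP-RSGD, these results give the minimax rate on non-flat symmetric spaces and in pinched negative curvature (Theorem~\ref{th:main}). In effect, $N$ agents count as $\max\{1,N/\zeta\}$. Distrust of the server costs a factor $\min\{N,\sqrt{N\zeta}\}$ instead of $\sqrt N$.
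\end{itemize}

The upper bound is the main difficulty. It is not enough to optimize each $f_i$ privately, since the local minimizers do not determine the minimizer of $f$. Exact proximal steps by randomly chosen agents converge with no dependence on curvature~\cite{Bac14}. However, the usual way to average out the errors of many private steps is a second-order expansion of the squared distance, and that is where $\zeta$ enters. We instead release a point that satisfies the proximal inequality for \emph{most} of the agent's records. The remaining records are handled by longer and rarer steps.

Several ingredients have precedents. Sampling accuracy levels at random comes from multilevel Monte Carlo~\cite{Gil08,RG15}. Our depth function is modeled on private center points~\cite{BMNS19} and inverse sensitivity~\cite{AD20}. Selection among few near-maximizers follows the idea of~\cite{BNS13,CHS14}. The lower bound uses the factorization of interactive transcripts, as in~\cite{DR19}.

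\subsection{Outline}

Section~\ref{sec:prel} fixes the model and quotes the results we need. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:priv} proves that it is private. Section~\ref{sec:conv} states the upper and lower bounds. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a universal constant that may change from line to line. Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$ and $\Lambda=\log(n/\delta)$.

\paragraph{Riemannian geometry.} A Hadamard manifold is complete and simply connected, with nonpositive sectional curvature. Convexity always means geodesic convexity. Distance functions are convex, projections onto closed convex sets are $1$-Lipschitz, and every geodesic $(x_t)_{t\in[0,1]}$ satisfies~\cite{BH99}
\begin{equation}\label{cat}
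\dist^2(y,x_t)\le(1-t)\dist^2(y,x_0)+t\,\dist^2(y,x_1)-t(1-t)\dist^2(x_0,x_1).
\end{equation}
Let $\Delta>0$ be the diameter of $\W$. If the curvature of $\M$ is at least $\kappa_{\min}<0$, set
\[
\zeta=\frac{\sqrt{|\kappa_{\min}|}\,\Delta}{\tanh(\sqrt{|\kappa_{\min}|}\,\Delta)}\asymp1+\sqrt{|\kappa_{\min}|}\,\Delta .
\]
In flat space, set $\zeta=1$.

\begin{theorem}[Helly's theorem; see~\cite{Iva14}]\label{th:helly}
A finite family of closed convex subsets of $\M$ has a common point if every subfamily of at most $d+1$ members has one.
\end{theorem}

\begin{definition}[Covers]\label{def:cover}
Let $c,h\ge1$. A metric space has $(c,h)$-covers if, for every $\rho>0$, it has a cover $\mathcal U_\rho$ by sets of diameter at most $\rho$ such that each set of diameter at most $\rho/c$ meets at most $h$ members.
\end{definition}

Such $c$ and $h$ exist exactly when the Nagata dimension is finite. Lang and Schlichenmaier~\cite{LS05} proved this for homogeneous Hadamard manifolds and for Hadamard manifolds of pinched negative curvature. J{\o}rgensen and Lang~\cite{JL22} proved it for all Hadamard manifolds of dimension at most three. Covers restrict to subsets. On the compact set $\W$, each $\mathcal U_\rho$ has finitely many nonempty members.

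\paragraph{Function classes.} A \emph{loss} is a function $\ell:\W\to\mathbb R$ with a Borel field of subgradients $g(x)\in\mathrm T_x\M$ such that
\[
\|g(x)\|\le L,\qquad \ell(y)\ge\ell(x)+\langle g(x),\Exp_x^{-1}(y)\rangle\qquad(x,y\in\W).
\]
Thus a loss is convex and $L$-Lipschitz. We identify each record with its loss. The following inequality is standard.

\begin{lemma}[Proximal inequality]\label{lem:prox}
Let $\phi$ be convex and $L'$-Lipschitz on $\W$, and let $b\in\W$ and $\eta>0$. There is $p\in\W$ such that
\[
\phi(b)-\phi(y)\le\frac{\dist^2(b,y)-\dist^2(p,y)}{2\eta}+\frac{\eta L'^2}{2}\qquad\text{for all }y\in\W.
\]
\end{lemma}
\begin{proof}
Let $p$ minimize $F=\phi+\dist^2(b,\cdot)/(2\eta)$ on $\W$. By~\eqref{cat}, $F(y)\ge F(p)+\dist^2(p,y)/(2\eta)$. Also $\phi(b)-F(p)\le L'\dist(b,p)-\dist^2(b,p)/(2\eta)\le\eta L'^2/2$. Add the two inequalities.
\end{proof}

\paragraph{Federated learning.} Agent $i$ holds $D_i=(f_{i,1},\dots,f_{i,n})$. A \emph{protocol} is a finite sequence of messages in standard Borel spaces, ending with an output $\tilde x\in\W$. Each sender is determined by the earlier messages. Each message depends only on the earlier messages and on the sender's own data and independent randomness. The server holds no data. For any finite collection of inputs, the chain rule shows that the transcript $\pi$ has a density of the form
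\begin{equation}\label{rect}
\prod_{i=1}^N a_i(\pi,D_i)
\end{equation}
with respect to a common measure.

\paragraph{Differential privacy.} Two inputs are adjacent if they differ in one record of one agent. A mechanism is $(\epsilon,\delta)$-DP if its laws $P,P'$ on adjacent inputs satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. A protocol is $(\epsilon,\delta)$-DP if its whole transcript is. The minimax excess risk is
\[
\mathcal E(N,n)=\inf_{(\epsilon,\delta)\text{-DP protocols}}\ \sup_{D_1,\dots,D_N}\Big(\E f(\tilde x)-\min_\W f\Big).
\]
With a trusted server the records can be pooled, and the risk is $\mathcal E(1,Nn)$.

\begin{theorem}[Composition {\cite[Theorem~3.5]{KOV17}}]\label{th:comp}
Suppose that the $t$-th mechanism in a finite sequence is $(\epsilon_t,\delta_t)$-DP for every value of the earlier outputs, where $\epsilon_t,\delta_t$ are fixed. Let $V=\sum_t\epsilon_t^2$ and $\delta'\in(0,1)$. The sequence of outputs is $\big(V/2+\sqrt{2V\log(1/\delta')},\ \delta'+\sum_t\delta_t\big)$-DP.
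\end{theorem}

\begin{theorem}[Gaussian mechanism~\cite{BS16}]\label{th:gauss}
Answer $T$ adaptive vector queries of Euclidean sensitivity $S$ with independent $\mathcal N(0,\sigma^2I)$ noise, and put $\varrho=TS^2/(2\sigma^2)$. The answers are $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.
\end{theorem}

\section{Private federated learning on Hadamard manifolds}\label{sec:alg}

Assume that $\W$ has $(c,h)$-covers, and put $B=2(d+1)$. Let $m$ be the least multiple of $B$ such that
\begin{equation}\label{m}
m\ge C_0\,c^2d^2\Lambda^3(\Lambda+\log h)/\epsilon,
\end{equation}
where $C_0$ is a large universal constant. If $m\ge n$, the server outputs a fixed point of $\W$. Otherwise, let $K$ be the least integer with $mB^K\ge n$, and set
\begin{equation}\label{par}
m_l=mB^{K-l},\qquad \eta_l=\frac{\Delta nm}{Lm_l^2},\qquad \gamma=\frac{L\Delta m}{n},\qquad T=B^{2K},\qquad J=\lceil\log_2(2T)\rceil .
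\end{equation}
Also set $\delta_0=\delta/(3TKJ)$ and $\Lambda_0=\log(2(n+2)h/\delta_0)$. The numbers $m_0,\dots,m_{K+1}$ are integers, and $m_1<n\le m_0$. Since $B^K\le m_1<n$, we have
\begin{equation}\label{logs}
T<n^2,\qquad K,J\le C\Lambda,\qquad \Lambda_0\le C(\Lambda+\log h).
\end{equation}

Algorithm~\ref{alg:main} is the PriRFed loop~\cite{HHJM24} with one sampled agent per round. In that case the aggregate is simply the agent's message. The only addition is a random level $l_t$, which tells the agent how long to train.

\begin{algorithm}[ht]
\caption{PriRFed with multilevel local training}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A public initial point $x^{(0)}\in\W$.
\FOR{$t=0,\dots,T-1$}
\STATE Independently sample $i_t$ uniformly from $[N]$, and $l_t\in\{0,\dots,K-1\}$ with $\mathrm P\{l_t=l\}\propto1/\eta_l$;
\STATE Agent $i_t$ runs Algorithm~\ref{alg:local} with $b=x^{(t)}$ and $l^*=l_t$, and sends the result $x^{(t+1)}$;
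\ENDFOR
\STATE Output $\tilde x$, chosen uniformly from $x^{(0)},\dots,x^{(T-1)}$.
\end{algorithmic}
\end{algorithm}

To describe the local training, fix an agent $i$ and a base point $b$. For weights $w\in[0,1]^n$ and points $q,y\in\W$, write
\[
|w|=\sum_jw_j,\qquad f_w=\frac1n\sum_jw_jf_{i,j},\qquad G_l(q,y)=\frac{\dist^2(b,y)-\dist^2(q,y)}{2\eta_l}.
\]

\begin{definition}[Certificates and depth]
Let $\Phi:\W\to\mathbb R$ and $a\ge0$. A \emph{certificate} for $(\Phi,a)$ is a vector $w\in[0,1]^n$ such that
\[
|w|\ge n-a\qquad\text{and}\qquad f_w(b)-f_w(y)\le\Phi(y)\quad\text{for all }y\in\W.
\]
The \emph{depth} $\dep(\Phi,a)$ is the least size of a set $S\subseteq[n]$ such that no certificate vanishes identically on $S$. It is $n+1$ if there is no such set.
\end{definition}

A certificate says that $\Phi$ bounds the suboptimality of $b$ for all but $a$ of the records, counted by weight. The depth says how many records must be withdrawn to destroy every certificate. The algorithm uses only the depth and never commits to particular weights, so it has no hidden state whose sensitivity could accumulate.

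\begin{algorithm}[ht]
\caption{Private local training for agent $i$: DP-MLProx}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE Base point $b$, last level $l^*$, dataset $D_i$.
\STATE $\Phi_0\gets0$;
\FOR{$l=0,\dots,l^*$}
\STATE Define $u_l(q)=\dep\big(\Phi_l+G_l(q,\cdot)+\gamma/2,\ m_{l+1}\big)$ for $q\in\W$;
\STATE $q_l\gets\mathrm{Select}(u_l,m_{l+2})$;
\STATE $\Phi_{l+1}\gets\Phi_l+G_l(q_l,\cdot)+\gamma$;
\ENDFOR
\STATE Return $q_{l^*}$.
\end{algorithmic}
\end{algorithm}

The routine Select, given in Algorithm~\ref{alg:select}, approximately maximizes a score by repeatedly halving a ball. A public point is fixed in advance in each nonempty member of each cover.

\begin{algorithm}[ht]
\caption{$\mathrm{Select}(u,k)$}\label{alg:select}
\begin{algorithmic}[1]
\STATE Set $\nu=k/(17c^2J)$, $\beta=2\Lambda_0/\nu$, $\rho_j=2^{-j}\Delta$ and $o_0=x^{(0)}$;
\FOR{$j=0,\dots,J-1$}
\STATE On $Y_j=\{x\in\W:\dist(o_j,x)\le\rho_j\}$, define $\bar u(x)=u(x)-16c^2\nu\,\dist^2(o_j,x)/\rho_j^2$;
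\STATE Put $\bar u^*=\sup_{Y_j}\bar u$, and $\bar u(U)=\sup_{U\cap Y_j}\bar u$ for each $U\in\mathcal U_{\rho_{j+1}}$ that meets $Y_j$;
\STATE Among the sets with $\bar u(U)>\bar u^*-\nu$, draw one with probability proportional to $e^{\beta\bar u(U)}$;
\STATE Let $o_{j+1}$ be the public point of the drawn set;
\ENDFOR
\STATE Return $o_J$.
\end{algorithmic}
\end{algorithm}

Level $l$ is responsible for records of total weight at most $m_l$. Their Lipschitz constant is small, so the step $\eta_l$ can be long and is needed in only about $(m_l/m)^2$ rounds. Each use has a privacy parameter proportional to $1/m_l$. Hence all levels consume about the same share of the budget.

\section{Privacy guarantee analysis}\label{sec:priv}

We first record the two properties of the scores that Select requires.

\begin{lemma}[Scores]\label{lem:score}
Fix arbitrary $b,q_0,\dots,q_{l-1}\in\W$. Replacing one record changes $u_l(q)$ by at most one. For each $S\subseteq[n]$, the set
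\[
\mathcal Q_S=\{q\in\W:\text{ some certificate for }(\Phi_l+G_l(q,\cdot)+\gamma/2,\,m_{l+1})\text{ vanishes on }S\}
\]
is closed and convex. In particular, $u_l$ has convex superlevel sets.
\end{lemma}
\begin{proof}
Suppose that two datasets differ in record $j$. They have the same certificates with $w_j=0$. If no certificate of one dataset vanishes on $S$, then no certificate of the other vanishes on $S\cup\{j\}$. This bounds the sensitivity.

The expression $f_w(b)-f_w(y)$ is linear in $w$, and $G_l(q,y)$ is concave in $q$. Thus certificates are preserved when $q$ is interpolated along a geodesic and $w$ is interpolated linearly. Closedness follows from compactness of $[0,1]^n$. Finally, $\{u_l>k\}=\bigcap_{|S|\le k}\mathcal Q_S$ for $0\le k\le n$.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $u:\W\to\{0,\dots,n+1\}$ have sensitivity one and convex superlevel sets for every dataset. Suppose that $k\ge68c^2J$.
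\begin{enumerate}
\item[(i)] On every run of $\mathrm{Select}(u,k)$, some $q\in\W$ within distance $2^{-J}\Delta$ of the output has $u(q)\ge\max_\W u-k$.
\item[(ii)] Given the earlier draws, each draw is $(68c^2J\Lambda_0/k,\ \delta_0)$-DP.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set drawn at step $j$ contains a point $x$ with
\[
u(x)\ge\bar u(x)>\bar u^*-\nu\ge\max_{Y_j}u-17c^2\nu .
\]
That set has diameter at most $\rho_{j+1}$, so $x\in Y_{j+1}$. Each step therefore loses at most $k/J$, and $Y_0=\W$.

(ii) We first count the candidate sets. Let $x,x'\in Y_j$ have the same value of $u$, and suppose that $\bar u(x),\bar u(x')>\bar u^*-\nu$. Their midpoint $z$ lies in $Y_j$ and has $u(z)\ge u(x)$. By~\eqref{cat},
\[
\bar u^*\ge\bar u(z)>\bar u^*-\nu+4c^2\nu\,\dist^2(x,x')/\rho_j^2 .
\]
Hence $\dist(x,x')<\rho_{j+1}/c$. The score takes at most $n+2$ values, so there are at most $(n+2)h$ candidates for every dataset.

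Consider adjacent datasets, with candidate families $\mathcal A,\mathcal A'$, normalizing sums $\Sigma,\Sigma'$ and laws $P,P'$. Both $\bar u(U)$ and $\bar u^*$ have sensitivity one. Since $\nu\ge4$, a set $U\in\mathcal A\setminus\mathcal A'$ has
\[
\bar u(U)\le\bar u^*-\nu+2\le\bar u^*-\nu/2,
\]
and so $P(U)\le e^{-\Lambda_0}$. It follows that $P(\mathcal A\setminus\mathcal A')\le\delta_0/2$. By symmetry $P'(\mathcal A'\setminus\mathcal A)\le\delta_0/2$, which gives $(1-\delta_0/2)\Sigma'\le e^\beta\Sigma$. Therefore
\[
(1-\delta_0/2)P(U)\le e^{2\beta}P'(U)\qquad\text{for }U\in\mathcal A\cap\mathcal A'.
\]
Summing yields $P(E)\le e^{2\beta}P'(E)+\delta_0$ for every event $E$, and $2\beta=68c^2J\Lambda_0/k$.
\end{proof}

The condition on $k$ holds at every level, because $m_{l+2}\ge m/B\ge68c^2J$ by~\eqref{m} and~\eqref{logs}.

\begin{theorem}[Privacy guarantee of Algorithm~\ref{alg:main}]\label{th:priv}
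For a sufficiently large universal $C_0$, the transcript of Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{theorem}
\begin{proof}
The schedule $(i_t,l_t)_{t<T}$ does not depend on the data. Let $T_l$ be the number of rounds with $l_t\ge l$. Since $\mathrm P\{l_t\ge l\}\le B^{-2l}$, we have $\E e^{T_l}\le\exp(2TB^{-2l})$. Moreover, $TB^{-2l}=B^4m_{l+2}^2/m^2\ge1$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
T_l\le\big(2+\log(3K/\delta)\big)\frac{B^4m_{l+2}^2}{m^2}\qquad\text{for all }l<K.
\]
Fix such a schedule. The iterates are functions of the draws made by Select. There are $JT_l$ draws at level $l$, and Lemmas~\ref{lem:score} and~\ref{lem:select} apply to each of them. The sum of their squared privacy parameters is
\[
V=\sum_{l<K}JT_l\Big(\frac{68c^2J\Lambda_0}{m_{l+2}}\Big)^2\le\frac{Cc^4d^4\Lambda^5(\Lambda+\log h)^2}{m^2}\le\frac{\epsilon^2}{8\log(3/\delta)} .
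\]
Their additive parameters sum to at most $TKJ\delta_0=\delta/3$. Theorem~\ref{th:comp} with $\delta'=\delta/3$ gives $(\epsilon,2\delta/3)$-DP for this schedule. The exceptional schedules contribute at most $\delta/3$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We give upper bounds for two local training procedures and then show that the better of the two is optimal. The proofs are in Appendix~\ref{app:conv}.

\subsection{DP-MLProx for private local training}

\begin{theorem}[Convex, one agent per round]\label{th:upper}
Let $\W$ be a compact convex subset of a Hadamard manifold of dimension $d$, with $(c,h)$-covers. For every $N$ and all datasets, Algorithm~\ref{alg:main} uses fewer than $n^2$ rounds and satisfies
\[
\E f(\tilde x)-\min_\W f\le Cc^2d^2\Lambda^4(\Lambda+\log h)\,\frac{L\Delta}{n\epsilon}.
\]
\end{theorem}

No smoothness and no similarity between agents is assumed. The iterates lie in $\W$ by construction. When $\M$ itself has $(c,h)$-covers, the same constants serve for all domains, however large.

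\subsection{DP-RSGD for private local training}

Now let all agents take one noisy subgradient step per round. The server forms the tangent mean of~\cite{LM22,HHJM24} and projects onto $\W$:
\begin{equation}\label{rsgd}
x^{(t+1)}=\mathrm{Proj}_\W\,\Exp_{x^{(t)}}\Big(-\frac\alpha N\sum_{i=1}^N\big(g_i(x^{(t)})+\xi_i^{(t)}\big)\Big).
\end{equation}
Here $g_i$ is the average subgradient of agent $i$, and the $\xi_i^{(t)}$ are independent tangent Gaussian vectors with covariance $\sigma^2I$. The output is uniform among $x^{(0)},\dots,x^{(T-1)}$. The next bound is the argument of~\cite{HMJG22} with averaged noise, and we include it for completeness.

\begin{theorem}[Convex, all agents per round]\label{th:rsgd}
Suppose that the curvature of $\M$ is bounded below. For suitable $\alpha,\sigma,T$, the protocol~\eqref{rsgd} is $(\epsilon,\delta)$-DP and
\[
\E f(\tilde x)-\min_\W f\le\frac{5L\Delta\sqrt{d\zeta\log(1/\delta)}}{n\epsilon\sqrt N}.
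\]
\end{theorem}

\subsection{Lower bound and minimax rate}

\begin{theorem}[All protocols]\label{th:lower}
There is a universal $c_0>0$ with the following property. Let $\M$ be any Hadamard manifold. Suppose that $\W$ contains $e^H\ge2$ points at pairwise distance at least $r>0$, and that $\delta\le c_0/(Nn\log(eN))$. Then
\[
\mathcal E(N,n)\ge c_0Lr\min\Big\{1,\ \frac1{n\epsilon}\min\big\{1,\sqrt{H/N}\big\}\Big\}.
\]
\end{theorem}

In the hard instance, each agent has at most about $1/\epsilon$ records that point to the same unknown location. No agent can reveal more than a constant amount of information about that location, whereas identifying it takes about $H$ nats. In negative curvature $H$ grows linearly with the radius. This leads to our main result.

\begin{theorem}[Minimax rate]\label{th:main}
Let $\M$ be a Hadamard manifold that is either a non-flat symmetric space or of pinched negative curvature. There are constants $c_\M,C_\M>0$, depending only on $\M$, such that the following holds. For every closed ball $\W$ of radius $R>0$, all $N,n\ge1$, all $0<\epsilon\le1$ and all $0<\delta\le c_0/(Nn\log(eN))$,
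\[
c_\M\,\mathcal R\le\mathcal E(N,n)\le C_\M\log^5(n/\delta)\,\mathcal R,
\qquad
\mathcal R=LR\min\Big\{1,\ \frac1{n\epsilon}\min\big\{1,\sqrt{\zeta/N}\big\}\Big\}.
\]
\end{theorem}

To interpret the theorem, take $n\epsilon\ge1$ and ignore constants and logarithms. The risk stays at $LR/(n\epsilon)$ throughout $1\le N\le\zeta$. In this range DP-MLProx is optimal and improves on Theorem~\ref{th:rsgd} by the factor $\sqrt{\zeta/N}$. For $N\ge\zeta$, DP-RSGD is optimal, and no protocol can remove its factor $\sqrt\zeta$.

Applying the theorem to one agent with $Nn$ records gives the trusted-server risk $LR/(Nn\epsilon)$. Up to the same factors,
\[
\frac{\mathcal E(N,n)}{\mathcal E(1,Nn)}\approx\min\{N,\sqrt{N\zeta}\}.
\]
Finally, Theorem~\ref{th:rsgd} has $\zeta=1$ in flat space. Among symmetric Hadamard manifolds, therefore, the speed-up $\sqrt N$ holds uniformly in the radius exactly for the flat ones.

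\section{Examples}\label{sec:ex}

We make the constants explicit for the two Hadamard manifolds considered in~\cite{HHJM24}. Both lemmas are proved in Appendix~\ref{app:ex}.

\subsection{Symmetric positive definite matrix manifold}

Give $\mathbb S_{++}^p$, $p\ge2$, the metric $\langle U,V\rangle_X=\mathrm{trace}(X^{-1}UX^{-1}V)$. It is a non-flat symmetric space of dimension $d=p(p+1)/2$, with curvature in $[-1/2,0]$.

\begin{lemma}\label{lem:spd}
The manifold $\mathbb S_{++}^p$ has $(13p^{3/2},\,2^p15^d)$-covers.
\end{lemma}

Theorem~\ref{th:upper} therefore gives $\mathcal E(N,n)\le Cp^9\Lambda^5L\Delta/(n\epsilon)$ on every compact convex domain. This includes Fr\'echet medians ($L=1$) and Fr\'echet means ($L=2\Delta$) of matrices in the domain.

\subsection{Hyperbolic manifold}

Let $\mathcal H^d$, $d\ge2$, have curvature $-1$.

\begin{lemma}\label{lem:hyp}
The manifold $\mathcal H^d$ has $(7,\,2\cdot15^d)$-covers.
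\end{lemma}

On a ball of radius $R\ge1$, this gives $\mathcal E(N,n)\le Cd^3\Lambda^5LR/(n\epsilon)$. The volumes of balls of radii $R$ and $R/2$ have ratio at least $e^{(d-1)R/2}$, because $\sinh(t+R/2)\ge e^{R/2}\sinh t$. A maximal $R/2$-separated set thus has $H\ge dR/4$. For $N\ge dR$, Theorems~\ref{th:rsgd} and~\ref{th:lower} then agree in their dependence on the dimension as well. Up to a factor $C\sqrt{\log(1/\delta)}$, the risk in that range is
\[
LR\min\Big\{1,\ \frac{\sqrt{dR}}{n\epsilon\sqrt N}\Big\}.
\]

\section{Conclusion}\label{sec:concl}

We determined, up to logarithms, the minimax excess risk of $(\epsilon,\delta)$-private convex FL on balls in each non-flat symmetric Hadamard manifold and in each Hadamard manifold of pinched negative curvature. Curvature postpones the benefit of collaboration until there are about $\zeta$ agents, and it has no further cost.

The result concerns accuracy and not running time. We do not know how to evaluate the depth efficiently. For $N\le\zeta$, our upper and lower bounds also differ in their dependence on the dimension, by a polynomial factor in the two examples. Efficient local training and the sharp dependence on dimension remain open.

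\appendix

\section{Proofs for Section~\ref{sec:conv}}\label{app:conv}

\subsection{Proof of Theorem~\ref{th:upper}}

The choices in~\eqref{par} give
\begin{equation}\label{ident}
\eta_l\Big(\frac{Lm_l}{n}\Big)^2=\gamma,\qquad \frac{\Delta^2}{T\eta_0}=\gamma,\qquad A:=\sum_{l<K}\frac1{\eta_l}\le\frac2{\eta_0}.
\end{equation}
The main step is that the private points of all levels together satisfy a proximal inequality for the full local objective.

\begin{lemma}\label{lem:key}
On every run of Algorithm~\ref{alg:local} with $l^*=K-1$,
\[
f_i(b)-f_i(y)\le\sum_{l<K}G_l(q_l,y)+(K+1)\gamma\qquad\text{for all }y\in\W.
\]
\end{lemma}
\begin{proof}
We prove by induction that
\begin{equation}\label{inv}
\dep(\Phi_l,m_l)>m_{l+1}\qquad(0\le l\le K).
\end{equation}
For $l=0$, the zero vector is a certificate because $m_0\ge n$. The depth is then $n+1>m_1$.

Assume~\eqref{inv} for some $l<K$. Take any sets $S_1,\dots,S_{d+1}\subseteq[n]$, each of size at most $2m_{l+2}$, and let $S$ be their union. Then $|S|\le Bm_{l+2}=m_{l+1}$. By the induction hypothesis, some certificate $w$ for $(\Phi_l,m_l)$ vanishes on $S$.

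Let $w'$ be the indicator vector of $[n]\setminus S$. The vector $w'-w$ is nonnegative and has total weight at most $m_l$. Hence $f_{w'-w}$ is convex and $(Lm_l/n)$-Lipschitz. Lemma~\ref{lem:prox} and~\eqref{ident} provide $p\in\W$ with
\[
f_{w'-w}(b)-f_{w'-w}(y)\le G_l(p,y)+\gamma/2\qquad\text{for all }y\in\W.
\]
Adding the inequality for $w$ gives
\[
f_{w'}(b)-f_{w'}(y)\le\Phi_l(y)+G_l(p,y)+\gamma/2 .
\]
The vector $w'$ vanishes on each $S_k$, and $|w'|\ge n-m_{l+1}$. Thus $p\in\mathcal Q_{S_1}\cap\dots\cap\mathcal Q_{S_{d+1}}$.

By Lemma~\ref{lem:score} and Theorem~\ref{th:helly}, all sets $\mathcal Q_S$ with $|S|\le2m_{l+2}$ have a common point. Equivalently, $\max u_l>2m_{l+2}$. Lemma~\ref{lem:select}(i) now gives $q\in\W$ with $u_l(q)>m_{l+2}$ and $\dist(q,q_l)\le\Delta/(2T)$. For every $y\in\W$,
\[
|G_l(q,y)-G_l(q_l,y)|\le\frac{\Delta\,\dist(q,q_l)}{\eta_l}\le\frac{\Delta^2}{2T\eta_0}=\frac\gamma2 .
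\]
So $\Phi_{l+1}\ge\Phi_l+G_l(q,\cdot)+\gamma/2$. Depth is monotone in its first argument, and therefore $\dep(\Phi_{l+1},m_{l+1})\ge u_l(q)>m_{l+2}$. This completes the induction.

By~\eqref{inv} with $l=K$, there is a certificate $w$ for $(\Phi_K,m)$. The function $f_i-f_w$ is $(Lm/n)$-Lipschitz, so $f_i(b)-f_i(y)\le\Phi_K(y)+\gamma$. Finally, $\Phi_K=\sum_{l<K}G_l(q_l,\cdot)+K\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If $m\ge n$, any point has excess risk at most $L\Delta\le L\Delta m/n$, which suffices. Suppose that $m<n$, and let $x^*$ minimize $f$.

Condition on $x^{(t)}=b$. Let $q_0^i,\dots,q_{K-1}^i$ be the points that agent $i$ would produce by running all $K$ levels. If that agent is told to stop at level $l$, its message has the law of $q_l^i$. Level $l$ is chosen with probability $1/(A\eta_l)$. Hence Lemma~\ref{lem:key} gives
\begin{align*}
\E\big[\dist^2(b,x^*)-\dist^2(x^{(t+1)},x^*)\mid x^{(t)}=b\big]
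&=\frac2{AN}\sum_{i=1}^N\E\sum_{l<K}G_l(q_l^i,x^*)\\
&\ge\frac2A\big(f(b)-f(x^*)-(K+1)\gamma\big).
\end{align*}
Take expectations, sum over $t$ and use~\eqref{ident}:
\[
\E f(\tilde x)-f(x^*)\le\frac{A\Delta^2}{2T}+(K+1)\gamma\le(K+2)\frac{L\Delta m}n .
\]
The theorem follows from the choice of $m$ and from~\eqref{logs}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rsgd}}

\begin{proof}
Take $T=\lceil n^2\epsilon^2N\rceil$ and $\sigma^2=16L^2T\log(1/\delta)/(n\epsilon)^2$. Each $g_i$ has sensitivity $2L/n$. Theorem~\ref{th:gauss} applies with $\varrho=\epsilon^2/(8\log(1/\delta))$ and proves privacy.

The comparison inequality of Zhang and Sra~\cite{ZS16} states that, for $x,y\in\W$ and $v\in\mathrm T_x\M$,
\[
\dist^2(\Exp_x(v),y)\le\dist^2(x,y)-2\langle v,\Exp_x^{-1}(y)\rangle+\zeta\|v\|^2 .
\]
Apply it to~\eqref{rsgd} with $y=x^*$. Projection does not increase the left side. Taking expectations, using the subgradient inequality and summing over $t$ gives
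\[
\E f(\tilde x)-f(x^*)\le\frac{\Delta^2}{2\alpha T}+\frac{\alpha\zeta}2\Big(L^2+\frac{d\sigma^2}N\Big).
\]
For the best $\alpha$, the right side equals $\Delta\sqrt{\zeta(L^2+d\sigma^2/N)/T}$. This is at most the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Call two laws $(\epsilon_1,\delta_1)$-close if they satisfy the DP inequality with these parameters in both directions.

\begin{lemma}\label{lem:loss}
Let $P,Q$ be $(\epsilon_1,\delta_1)$-close, with densities $p,q$ and $\epsilon_1\le1/2$. Let $Z=\log(p/q)$ and $\theta\ge1$. Then
\[
P\{Z>\theta\}\le3\delta_1,\qquad \E_P\min\{Z,\theta\}\le4\epsilon_1^2+6\theta\delta_1 .
\]
\end{lemma}
\begin{proof}
The first claim follows from $P\{Z>\theta\}\le e^{\epsilon_1-\theta}P\{Z>\theta\}+\delta_1$.

The expectation in the second claim is the integral of $I=p\min\{Z,\theta\}+q-p$, where $I=q$ if $p=0$. We bound $I$ on three regions, using $e^{2\epsilon_1}\ge2e^{\epsilon_1}-1$.
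\begin{itemize}
\item If $|Z|\le2\epsilon_1$, then $I\le p(Z+e^{-Z}-1)\le pZ^2\le4\epsilon_1^2p$.
\item If $q>e^{2\epsilon_1}p$, then $I\le q-p\le2(q-e^{\epsilon_1}p)$.
\item If $p>e^{2\epsilon_1}q$, then $I\le(1+\theta)(p-q)\le2(1+\theta)(p-e^{\epsilon_1}q)$. Here we used $t\le(1+t)(1-e^{-t})$ with $t=\min\{Z,\theta\}$.
\end{itemize}
By closeness, the three integrals are at most $4\epsilon_1^2$, $2\delta_1$ and $2(1+\theta)\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix a private protocol, and let $\mathcal V$ be the separated set. For $v\in\mathcal V$, define
\[
\ell_v(x)=L\Big(\sqrt{\dist^2(x,v)+r^2}-r\Big).
\]
This function is smooth, convex and $L$-Lipschitz, with minimum zero at $v$. The events $E_v=\{\dist(\tilde x,v)<r/2\}$ are disjoint, and $\ell_v(\tilde x)\ge Lr/10$ outside $E_v$. For a small universal $c_1\le1/4$, put
\[
\lambda=\min\Big\{n,\ \frac{c_1}\epsilon\min\big\{1,\sqrt{H/N}\big\}\Big\}.
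\]
It suffices to bound the risk below by a universal multiple of $Lr\lambda/n$.

Suppose first that $N\lambda<80$. Consider the inputs whose first record is $\ell_v$ or $\ell_{v'}$, where $v\ne v'$, and whose other records are zero. These inputs are adjacent. If both had success probability above $0.8$, privacy would give $0.8<0.2e+\delta$, which is false. One of them therefore has risk at least $Lr/(50Nn)\ge Lr\lambda/(4000n)$.

Now suppose that $N\lambda\ge80$. Let $P_\emptyset$ be the law of the transcript when all records are zero, and choose $v$ with $P_\emptyset(E_v)\le e^{-H}$. For $S\subseteq[N]$, let $P_S$ be the law under the following random input. Each record of each agent in $S$ is independently $\ell_v$ with probability $\lambda/n$, and all other records are zero. Write $P=P_{[N]}$.

\emph{Step 1: the effect of one agent.} If two inputs differ in $k$ records, their transcript laws $Q_0,Q_k$ satisfy
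\[
e^{-k\epsilon}Q_0(E)-k\delta\le Q_k(E)\le e^{k\epsilon}Q_0(E)+\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}.
\]
For $k$ binomial with mean $\lambda$, we have $\E e^{k\epsilon}\le e^{\lambda(e^\epsilon-1)}$ and $\E e^{-k\epsilon}\ge e^{-\lambda\epsilon}$. Average first over the data of agent $i$ and then over the other agents. This shows that $P$ and $P_{[N]\setminus\{i\}}$ are $(\epsilon_1,\delta_1)$-close, with
\[
\epsilon_1=2\lambda\epsilon\le1/2,\qquad \delta_1=2\lambda\delta\le2n\delta .
\]

\emph{Step 2: the effect of all agents.} The agents' datasets are independent. By~\eqref{rect}, $P_S$ has a density of the form $\prod_{i\in S}a_i^1\prod_{i\notin S}a_i^0$. Put $Z_i=\log(a_i^1/a_i^0)$, which lies in $(-\infty,\infty]$ almost surely under $P$. Then $Z_i$ is the log-likelihood ratio of $P$ to $P_{[N]\setminus\{i\}}$, and $\sum_iZ_i$ is that of $P$ to $P_\emptyset$. Moreover,
\[
\E_P\prod_{i\in S}e^{-Z_i}\le1\qquad\text{for every }S,
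\]
because the left side is at most the total mass of $P_{[N]\setminus S}$.

Let $\theta=\log(N/c_1)$ and $Y=\sum_i\min\{Z_i,\theta\}$. Expanding the product gives
\[
\E_Pe^{-Y}\le\E_P\prod_i(e^{-Z_i}+e^{-\theta})\le(1+c_1/N)^N\le1+2c_1 .
\]
The function $\psi(t)=t+e^{-t}-1$ is nonnegative. By Lemma~\ref{lem:loss},
\[
\E_P\psi(Y)\le4N\epsilon_1^2+6N\theta\delta_1+2c_1\le16c_1^2H+12Nn\theta\delta+2c_1 .
\]
Since $\psi(t)/t$ increases for $t>0$ and $H\ge\log2$, we have $\psi(t)\ge H/14$ for $t\ge H/2$. Markov's inequality and Lemma~\ref{lem:loss} yield
\[
P\Big\{\sum_iZ_i>H/2\Big\}\le3N\delta_1+\frac{14}H\,\E_P\psi(Y)\le0.09,
\]
provided that first $c_1$ and then $c_0$ are chosen small enough. Consequently,
\[
P(E_v)\le e^{H/2}P_\emptyset(E_v)+0.09\le2^{-1/2}+0.09<0.8 .
\]

\emph{Step 3: the risk.} By Chebyshev's inequality, fewer than $N\lambda/2$ records are nonzero with probability at most $4/(N\lambda)\le0.05$. Thus, with probability at least $0.15$, the event $E_v$ fails and at least $N\lambda/2$ records equal $\ell_v$. In that case $f(\tilde x)-\min f\ge Lr\lambda/(20n)$. The worst-case risk is at least this average risk, which completes the proof.
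\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
In both cases the curvature of $\M$ is bounded below, and $\M$ has $(c,h)$-covers by~\cite{LS05}. For the upper bound, take the best of Theorem~\ref{th:upper} (with Theorem~\ref{th:priv}), Theorem~\ref{th:rsgd} and the trivial bound $2LR$.

For the lower bound, let $o$ be the center of $\W$. A non-flat symmetric Hadamard manifold contains a totally geodesic hyperbolic plane through $o$, with a curvature $-\kappa<0$ that depends only on $\M$~\cite{Hel78}. In that case take the tangent plane of this surface at $o$. In the pinched case, let $-\kappa<0$ bound the curvature from above and take any plane in $\mathrm T_o\M$. By the hyperbolic law of cosines and comparison, unit vectors $v,v'$ in the chosen plane at angle $\varphi$ satisfy
\[
\sinh\Big(\frac{\sqrt\kappa}2\,\dist\big(\Exp_o(Rv),\Exp_o(Rv')\big)\Big)\ge\sinh(\sqrt\kappa R)\sin\frac\varphi2 .
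\]
Choose $k=\lfloor4\cosh(\sqrt\kappa R/2)\rfloor$ equally spaced unit vectors. Distinct vectors have
\[
\sin\frac\varphi2\ge\frac2k\ge\frac1{2\cosh(\sqrt\kappa R/2)},
\]
so the corresponding points are at pairwise distance at least $R$. Also $\log k\ge\max\{\log4,\sqrt\kappa R/2\}$, which is at least a positive multiple of $\zeta$ depending only on $\M$. Apply Theorem~\ref{th:lower} with $r=R$ and $H=\log k$.
\end{proof}

\section{Proofs for Section~\ref{sec:ex}}\label{app:ex}

Both manifolds have curvature in $[-1,0]$. For $\rho\le1$, let $\mathcal B_\rho$ be the cover by closed balls of radius $\rho/2$ around a maximal $\rho/2$-separated set. Suppose that a set of diameter at most $\rho$ contains $x$. The centers of the balls it meets carry disjoint open balls of radius $\rho/4$, all within distance $2\rho$ of $x$. By volume comparison there are at most $(4\sinh2)^d\le15^d$ of them.

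For any $c\ge1$ and $\rho\le c$, the cover $\mathcal B_{\min\{\rho,1\}}$ therefore satisfies Definition~\ref{def:cover} with $h=15^d$. It remains to treat $s:=\rho/c\ge1$.

\subsection{Proof of Lemma~\ref{lem:spd}}

\begin{proof}
Write $X=F\,\mathrm{diag}(e^{a_1},\dots,e^{a_p})F^T$, with $F$ unit lower triangular. In these coordinates the metric is
\[
\sum_i\mathrm da_i^2+2\sum_{i>j}e^{a_j-a_i}(F^{-1}\mathrm dF)_{ij}^2 .
\]
In particular, $X\mapsto a$ is $1$-Lipschitz. For $z\in s\mathbb Z^p$, let $\Omega_z$ be the set where $a\in z+[0,s)^p$. Put $z_i'=z_i+6si$ and $\pi_z(F,a)=(F,z')$. Cover the manifold by the sets
\[
\Omega_z\cap\pi_z^{-1}(U),\qquad z\in s\mathbb Z^p,\quad U\in\mathcal B_1 .
\]
On $\Omega_z$, the map $\pi_z$ moves points by at most $6sp^{3/2}$. Each member of the cover thus has diameter at most $12sp^{3/2}+1\le13p^{3/2}s=\rho$.

A set $E$ of diameter at most $s$ meets at most $2^p$ of the sets $\Omega_z$. Along the geodesic between two points of $E\cap\Omega_z$, we have $|a_i-z_i|\le2s$ for all $i$. Hence $z_j'-z_i'\le a_j-a_i-2s$ whenever $i>j$. By the formula for the metric, the image of this geodesic under $\pi_z$ has length at most $se^{-s}\le1$. So $\pi_z(E\cap\Omega_z)$ meets at most $15^d$ members of $\mathcal B_1$, and $E$ meets at most $2^p15^d$ members of the cover.
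\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyp}}

\begin{proof}
Use coordinates $(y,a)\in\mathbb R^{d-1}\times\mathbb R$, with metric $\mathrm da^2+e^{-2a}\|\mathrm dy\|^2$. For $z\in s\mathbb Z$, let $\Omega_z=\{z\le a<z+s\}$ and $\pi_z(y,a)=(y,z+3s)$. The sets $\Omega_z\cap\pi_z^{-1}(U)$, with $U\in\mathcal B_1$, form a cover and have diameter at most $6s+1\le7s=\rho$.

A set $E$ of diameter at most $s$ meets at most two of the $\Omega_z$. Along the geodesic between two points of $E\cap\Omega_z$, we have $a\le z+2s$. Thus $\pi_z(E\cap\Omega_z)$ has diameter at most $se^{-s}\le1$ and meets at most $15^d$ members of $\mathcal B_1$.
\end{proof}

\end{document}
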